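# How Many Copies? Optimal-Cost Placement in the Hybrid Cloud

Claude

*Autonomous unpublished manuscript*

## Abstract

In VITA(min), $n$ nonnegative load vectors of dimension $d$ are placed in $m$ weighted buckets, subject to assignment constraints. Each bucket pays for the smallest coordinate of its total load. Aiyar et al. achieved cost $O(\log n)\cdot\mathrm{OPT}$ with $O(\log n)$ copies of each bucket. We remove the loss in cost and show how the number of copies depends on the dimension.

Given $\Delta\ge3$, our Las Vegas polynomial-time algorithm pays no more than the best assignment that has at most $\Delta$ vectors per bucket. It uses
$$(1+o(1))\,d\,\bigl(1-\Delta^{-1/d}\bigr)$$
copies of each bucket, where $o(1)\to0$ as $\Delta\to\infty$, uniformly in $d$. For fixed $d$ and $\Delta$ we prove a lower bound that matches this within an additive $O(\log\log\Delta)$, even if any constant loss in cost is allowed. The lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and the Unique Games Conjecture, a proof of which was released in 2026. We also give a deterministic polynomial-time algorithm with cost at most $\mathrm{OPT}$ and at most $d(1-(\ln n/n)^{1/d})+9\le\ln n-\ln\ln n+9$ copies.

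**Keywords and phrases** Bicriteria approximation, LP rounding, Local Lemma, Hardness of approximation

## 1 Introduction

An operator who must take each cluster offline once a day will pick the hour at which that cluster is least busy. The amount of interrupted work then depends on which services share a cluster. Aiyar, Gupta, Rajaraman, Shen, Sun and Sundaram [1] formalized this problem as VITA(min), within their Vectors-In-Total Assignment framework.

No finite approximation factor is possible unless $\mathrm P=\mathrm{NP}$. Their central result [1, Theorem 9] therefore allows $O(\log n)$ copies of each bucket, and it comes within a factor $O(\log n)$ of the optimal cost. We ask how many copies it takes to reach the optimal cost itself.

### 1.1 Motivation and Model

**Scenario. Staggered maintenance:** A provider offers $d$ maintenance slots and will split each cloud into $t$ zones, each with its own slot. Every zone adds overhead for that cloud. The customer wants the disruption of the best unsplit placement, with $t$ as small as possible. Clearly $t=d$ suffices, so the right bound should depend on $d$ as well as on the size of the workload.

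The input has vectors $\bar V_1,\dots,\bar V_n\in\mathbb Q_{\ge0}^d$, buckets $B_1,\dots,B_m$ with rational weights $w_j\ge0$, and a set $E$ of admissible pairs $(i,j)$. Every vector has an admissible bucket. An assignment puts each vector in an admissible bucket and costs
$$\sum_j w_j\min_k\sum_{\bar V_i\in B_j}\bar V_i(k).$$

Let $\mathrm{OPT}$ be the least cost of an assignment. Let $\mathrm{OPT}_\Delta$ be the least cost with at most $\Delta$ vectors in each bucket. The *degree* of a bucket is the number of vectors admissible for it. If $\Delta=n$, or if all degrees are at most $\Delta$, then $\mathrm{OPT}_\Delta=\mathrm{OPT}$.

A *$t$-copy assignment* may use $t$ copies of each bucket, each with the weight and admissible pairs of the original. As in [1], *constrained* means that $E$ is arbitrary, and *bounded* means that $d$ is fixed.

### 1.2 Our results

Our bounds use the function
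$$g_d(\lambda)=d\,(1-e^{-\lambda/d}).$$
For $\lambda\ge0$ it is increasing, concave, 1-Lipschitz and at most $\min\{d,\lambda\}$. Note that $g_d(\ln\Delta)=d(1-\Delta^{-1/d})$.

- **Optimal cost (Theorem 5).** For every $d$ and every $\Delta\ge3$, we achieve cost at most $\mathrm{OPT}_\Delta$ with $\lceil g_d(\ln\Delta+6\ln\ln\Delta+40)\rceil$ copies, in expected polynomial time.
- **Matching hardness (Theorem 11).** Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For fixed $d\ge2$ and $\Delta\ge3$, no constant cost factor is achievable with $g_d(\ln\Delta-4\ln\ln\Delta-9)$ or fewer copies. This holds even when all degrees are at most $\Delta$.
- **A deterministic algorithm (Theorem 7, Corollary 8).** For $n\ge3$ and $1\le s\le n/\ln^3n$, we achieve cost at most $\mathrm{OPT}$ with $g_d(\ln(n/s))+9$ copies, in time $3^s$ times a polynomial. In polynomial time this gives at most $\ln n-\ln\ln n+9$ copies.

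Under these assumptions, the first two results locate the threshold for every $d$. For example, at $d\approx\ln\Delta$ it is $(1-1/e+o(1))\ln\Delta$, a constant factor below both $d$ and $\ln\Delta$. For large $\Delta$ and $d\le\ln\Delta/(2\ln\ln\ln\Delta)$, they determine it to within one copy (Corollary 12).

### 1.3 Related Work

We know of no published improvement to the bound of [1] for constrained VITA(min). With unit weights and no constraints, the problem is non-metric $m$-median. Bicriteria algorithms for that problem are due to Lin and Vitter [2], whose filtering we use, and to Young [3]. Chrobak et al. [4] obtained optimal cost with an $O(\log n)$ factor in size. Young [5] reduced this factor to $1+2\ln(n/m)$. Corollary 8 is smaller for large $n$ when $m\le\sqrt n$, while Young's bound can be smaller for larger $m$. The guarantees of [3, 4, 5] concern a single budget, whereas assignment constraints force a separate limit at every bucket.

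For Set Cover, Slavík [6] proved the ratio $\ln n-\ln\ln n+O(1)$, and Dinur and Steurer [7] proved that $(1-\varepsilon)\ln n$ is NP-hard. Chen, Harris and Srinivasan [8] obtained $\ln\Delta+O(\ln\ln\Delta)$ for covering programs with column sparsity $\Delta$.

The closest precedent for our formula is the Set Cover ratio $(f-1)(1-\Delta^{-1/(f-1)})+1$ of Saket and Sviridenko [9]. Their $f$ bounds the number of ways to serve an *element*. Our $d$ bounds the choices of a *bucket*, and a vector may still be served in $md$ ways.

We borrow several techniques:

- pipage and dependent rounding [10, 11];
- the algorithmic Local Lemma and its output distribution [12, 13];
- gradual sparsification and repeated halving [14, 15];
- solving a small residual instance exactly [16], and generating cuts when rounding fails [17];
- tests based on pairwise independence [18, 19], influence decoding [20], and degree reduction by sampling [21].

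Section 2 gives the basic rounding step, Section 3 the algorithms, and Section 4 the lower bound. The proofs are collected in Appendix A.

## 2 Lists and their rounding

Call a pair $(j,k)$ a *window*. For $(i,j)\in E$ put $c_{ijk}=w_j\bar V_i(k)$. A family of *$t$-lists* is $L=(L_1,\dots,L_m)$ with $L_j\subseteq[d]$ and $1\le|L_j|\le t$. Put
$$c_i(L)=\min\{c_{ijk}:(i,j)\in E,\ k\in L_j\}.$$
We say that $L$ *misses* a set $A$ of windows if no $(j,k)\in A$ has $k\in L_j$.

▶ **Lemma 1.** *From $t$-lists $L$ one can compute a $t$-copy assignment of cost at most $\sum_ic_i(L)$. Conversely, every $t$-copy assignment costs at least $\sum_ic_i(L)$ for some $t$-lists $L$.*

We adapt the LP of [1]. We drop its constraint $\sum_jy_{jk}=1$, which an assignment need not satisfy, and we add a load constraint. The variables $x_{ijk}$ exist only for $(i,j)\in E$, and $\bar c_i$ stands for $\sum_{j,k}c_{ijk}x_{ijk}$.

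$$\begin{aligned}
\min\ &\textstyle\sum_i\bar c_i &&\textbf{min-LP}(\Delta)\\
\text{s.t. }&\textstyle\sum_ky_{jk}=1&&\forall j\\
&\textstyle\sum_{j,k}x_{ijk}=1&&\forall i\\
&\textstyle\sum_ix_{ijk}\le\Delta\,y_{jk}&&\forall j,k\\
&x_{ijk}\le y_{jk}&&\forall i,j,k\\
&x,y\ge0
\end{aligned}$$

▶ **Lemma 2.** *The value of min-LP$(\Delta)$ is at most $\mathrm{OPT}_\Delta$.*

The dimension enters through the next lemma. Instead of opening a window with probability proportional to $y_{jk}$, we use roughly $1-e^{-\lambda y_{jk}}$. Write $y(A)=\sum_{(j,k)\in A}y_{jk}$.

▶ **Lemma 3.** *Let $y\ge0$ be rational with $\sum_ky_{jk}=1$ for all $j$. Let $\lambda\ge1$ be an integer and $t=\lceil g_d(\lambda+1)\rceil$. The following can be done in time polynomial in $\lambda$ and the input size (expected time in part (a)).*

*(a) Sample independent lists $L_1,\dots,L_m$ of size $t$ so that every set $A$ is missed with probability at most $e^{-\lambda y(A)}$.*

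*(b) Given sets $A$ with rational weights $\omega_A\ge0$, deterministically find $t$-lists for which the missed sets have total weight at most $\sum_A\omega_Ae^{-\lambda y(A)}$.*

## 3 VITA(min) - algorithms

### 3.1 Constrained, Unbounded - optimal cost, copies independent of $n$

Let $\lambda$ be the least positive integer with $e^\lambda\ge10^6\lambda^6\Delta$. Put $\varepsilon=1/\lambda$ and $M=100\lambda^3$.

Take an optimal solution $(x,y)$ of min-LP$(\Delta)$, of value $\mathrm{LP}$. For each $i$, discard mass $2\varepsilon$ from $(x_{ijk})_{j,k}$, starting with the most expensive windows. Call the remainder $\hat x$, and let $r_i$ be the largest $c_{ijk}$ with $\hat x_{ijk}>0$. The discarded mass costs at least $r_i$ per unit, so
$$r_i-\sum_{j,k}\hat x_{ijk}(r_i-c_{ijk})=2\varepsilon r_i+\sum_{j,k}\hat x_{ijk}c_{ijk}\le\bar c_i.\tag{1}$$

The fractional solution may be too spread out for the Local Lemma. We make it sparse without increasing the sum over $i$ of the left side of (1).

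A *token* of bucket $j$ is a triple $a=(j,k,S)$ with $|S|\le\Delta$ and $\hat x_{ijk}>0$ for all $i\in S$. It *contains* the vectors in $S$, and its *saving* is $\sigma(a)=\sum_{i\in S}(r_i-c_{ijk})$.

An *$N$-system* is a multiset with exactly $N$ tokens of each bucket. The *mass* of vector $i$ is the number of tokens containing it, divided by $N$. The *value* of the system is
$$\Psi=\sum_ir_i-\frac1N\sum_a\sigma(a).$$

▶ **Lemma 4.** *In expected polynomial time one can find an $M$-system with $\Psi\le\mathrm{LP}$ in which every mass lies in $[1-3\varepsilon,\,1-\varepsilon]$.*

**Algorithm 1** Optimal-cost rounding for Constrained, Unbounded VITA(min)

1. Solve min-LP$(\Delta)$ and compute the $M$-system of Lemma 4.
2. Let $y'_{jk}$ be the fraction of the tokens of bucket $j$ that have dimension $k$.
3. Sample lists by Lemma 3(a), applied to $y'$ and $\lambda$.
4. While some vector lies in no token $(j,k,S)$ with $k\in L_j$, resample the lists of all buckets that have a token containing it.
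5. If $\sum_ic_i(L)\le\mathrm{LP}$, output the assignment given by Lemma 1. Otherwise return to step 3.

▶ **Theorem 5.** *Let $\Delta\ge3$ be an integer such that some assignment has at most $\Delta$ vectors per bucket. Algorithm 1 runs in expected polynomial time. Its output always has cost at most $\mathrm{OPT}_\Delta$ and uses at most*
$$\bigl\lceil g_d(\ln\Delta+6\ln\ln\Delta+40)\bigr\rceil$$
*copies of each bucket.*

### 3.2 Constrained, Unbounded - optimal cost, deterministic

Here we leave fewer than $s$ vectors unplaced and then place them exactly. For a set $U$ of vectors, let $\mathrm{OPT}(U)$ be the optimum of the instance restricted to $U$. The LP may pay less than $\mathrm{OPT}(U)$ for these vectors. In that case we obtain a cut.

Put $\lambda=\lceil\ln(n/s)\rceil+2$. For a feasible point $(x,y)$ of min-LP$(n)$ and $r\ge0$, define
$$A_i(r)=\{(j,k):(i,j)\in E,\ c_{ijk}\le r\},\qquad z_i(r)=\sum_{(j,k)\in A_i(r)}x_{ijk}.$$
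Let $\mu_i$ be the least $r$ with $z_i(r)\ge1/2$. In this subsection, $r_i$ is the least $r$ with $z_i(r)\ge1-1/\lambda$. Put $b_i=r_i-\mu_i$, and number the vectors so that $b_1\ge\dots\ge b_n$.

**Algorithm 2** Deterministic rounding of a point $(x,y)$

1. Apply Lemma 3(b) with parameter $\lambda$. Give each $A_i(r_i)$ weight $1/s$ and each $A_i(\mu_i)$ weight $2\lambda/i$. Let $U$ be the set of $i$ for which $A_i(r_i)$ is missed.
2. Apply Lemma 3(b) with parameter $2$ to the sets $A_i(r)$ with $i\notin U$ and $0\le r<\mu_i$. Weight each set by the length of the range of such $r$ that produces it.
3. Place the vectors outside $U$ using the union of the lists from steps 1 and 2.
4. Place $U$ optimally in one further copy of the buckets.

▶ **Lemma 6.** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $1\le s\le n/\ln^3n$. Algorithm 2 has $|U|<s$, runs in time $3^s$ times a polynomial, and produces cost at most $\sum_{i\notin U}\bar c_i+\mathrm{OPT}(U)$.*

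▶ **Theorem 7.** *Let $n\ge3$, and let $s$ be an integer with $1\le s\le n/\ln^3n$. In deterministic time $3^s$ times a polynomial, one can find an assignment of cost at most $\mathrm{OPT}$ with at most $d(1-(s/n)^{1/d})+9$ copies of each bucket.*

▶ **Corollary 8.** *For $n\ge3$, cost at most $\mathrm{OPT}$ is achievable in deterministic polynomial time with at most $d(1-(\ln n/n)^{1/d})+9\le\ln n-\ln\ln n+9$ copies of each bucket.*

For unbounded $d$, the coefficient of $\ln n$ is optimal unless $\mathrm P=\mathrm{NP}$. Given a Set Cover instance, put $\bar V_i(k)=0$ if set $k$ contains element $i$, and $\bar V_i(k)=1$ otherwise. With $m$ unconstrained buckets of unit weight, a $t$-copy assignment of cost zero exists exactly when some cover has at most $tm$ sets. Trying all $m$ and applying [7] gives the claim.

## 4 VITA(min) - hardness

We use Khot's Unique Games Conjecture [22] in the following form. A *unique game* is a bipartite graph with a permutation $\pi_e$ of $[R]$ on each edge $e=(u,v)$. A labeling $a$ satisfies $e$ if $a(u)=\pi_e(a(v))$. The *value* is the largest fraction of edges satisfied by a labeling.

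**(UG)** For each $\delta\in(0,1/2)$ there is an $R$ such that it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

This is the main theorem of the preprint [23]. We keep it as an explicit hypothesis.

### 4.1 Constrained, Bounded - no constant factor with fewer copies

Fix $1\le t<d$, and put $q=d+1$ and $\rho=(1-t/d)^q$. A *request* is a tuple $(k;j_1,\dots,j_q)$ consisting of a dimension and $q$ buckets. It stands for a vector that is $0$ in coordinate $k$ and $1$ elsewhere, and is admissible for exactly those buckets. With unit weights, it costs $1$ under lists $L$ if $k\notin L_{j_1}\cup\dots\cup L_{j_q}$, and $0$ otherwise. In the first case we call it *missed*.

▶ **Lemma 9.** *For each rational $\gamma\in(0,1)$ there is a $\delta>0$ with the following property. For fixed $R$, a unique game can be converted in polynomial time into a set of buckets and an efficiently samplable distribution on requests such that:*

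1. *each $j_\ell$ is uniformly distributed;*
2. *if the value is at least $1-\delta$, some $1$-lists miss a random request with probability at most $\gamma$;*
3. *if the value is at most $\delta$, all $t$-lists miss a random request with probability at least $\rho/2$.*

▶ **Lemma 10.** *Assume (UG) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $K\ge1$. Consider $d$-dimensional instances with unit weights, $0/1$ entries and degrees at most $200d^2/\rho$. No randomized polynomial-time algorithm finds a $t$-copy assignment of cost at most $K\cdot\mathrm{OPT}$ on all such instances, even with success probability $2/3$.*

In particular, all $d$ copies are needed once the degrees may reach $200d^{d+3}$.

▶ **Theorem 11.** *Assume (UG) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $K\ge1$ and integers $d\ge2$, $\Delta\ge3$ and $t$ with*
$$1\le t\le g_d(\ln\Delta-4\ln\ln\Delta-9).$$
*No randomized polynomial-time algorithm finds a $t$-copy assignment of cost at most $K\cdot\mathrm{OPT}$ on all $d$-dimensional instances with unit weights, $0/1$ entries and degrees at most $\Delta$.*

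### 4.2 Constrained, Bounded - the threshold

Let $T(d,\Delta)$ be the least number of copies with which a randomized polynomial-time algorithm achieves cost at most $\mathrm{OPT}$ on $d$-dimensional instances with degrees at most $\Delta$.

▶ **Corollary 12.** *Assume (UG) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. As $\Delta\to\infty$, uniformly in $d\ge2$,*
$$T(d,\Delta)=(1+o(1))\,d(1-\Delta^{-1/d})\quad\text{and}\quad T(d,\Delta)=d(1-\Delta^{-1/d})\pm O(\ln\ln\Delta).$$
*For large $\Delta$ and $d\le\ln\Delta/(2\ln\ln\ln\Delta)$, the bound of Theorem 5 is at most $T(d,\Delta)+1$.*

## 5 Conclusion and Future work

The logarithmic loss in cost for VITA(min) is unnecessary. Under the stated assumptions, the number of copies needed for optimal cost is asymptotically $d(1-\Delta^{-1/d})$.

The coefficient of $\ln\ln\Delta$ inside $g_d$ is determined only to lie between $-4$ and $6$. Our lower bound concerns fixed $d$ and $\Delta$ and constant cost factors. It does not show that Corollary 8 is tight when $d=\Theta(\log n)$. We have neither optimized the constants nor tested the algorithms on workloads.

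## A Proofs

We use two published results.

**Fact A** ([12]; [13, Theorem 2.2]). Consider $n$ bad events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $D\ge1$ others, where $ep(D+1)\le1$. Repeatedly resampling the variables of a bad event that holds avoids all bad events, after at most $n/D$ resamplings in expectation. Any event $Q$ that shares variables with at most $h$ bad events holds at termination with probability at most $\Pr[Q](1+1/D)^h$.

For $f:[d]^R\to[0,1]$ with Efron–Stein decomposition $f=\sum_Sf_S$ under the uniform measure, let
$$\mathrm{Inf}_b^{\le\kappa}(f)=\sum_{S\ni b,\ |S|\le\kappa}\|f_S\|_2^2.$$
This quantity is convex in $f$ and at most $1$. Its sum over $b$ is at most $\kappa$.

**Fact B** ([18]; see [19, Theorem 2.5]). Let $\nu$ be a pairwise independent distribution on $[d]^q$ with uniform marginals and full support. For every $\xi>0$ there are $\tau,\kappa>0$, independent of $R$, with the following property. If $F:[d]^R\to[0,1]$ has $\mathrm{Inf}_b^{\le\kappa}(F)<\tau$ for all $b$, then
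$$\Bigl|\,\mathbb E\prod_{\ell=1}^qF(z^\ell)-(\mathbb EF)^q\Bigr|\le\xi.$$
Here the columns $(z^1_b,\dots,z^q_b)$, for $b\in[R]$, are independent samples of $\nu$.

**Proof of Lemma 1.** Create a copy of $B_j$ for each $k\in L_j$, and send each vector to the copy attaining $c_i(L)$. The smallest coordinate of a copy's total is at most its coordinate $k$, so the cost is at most $\sum_ic_i(L)$.

Conversely, list one minimizing coordinate for each copy. The cost of the assignment is then a sum of one term $c_{ijk}$ per vector, with $k\in L_j$. ◀

**Proof of Lemma 2.** Take an assignment attaining $\mathrm{OPT}_\Delta$. Let $k(j)$ be a minimizing coordinate of bucket $j$. Set $y_{j,k(j)}=1$, and set $x_{i,j,k(j)}=1$ for each $i$ placed in $j$. Set all other variables to zero. This point is feasible and has the same cost. ◀

**Proof of Lemma 3.** Choose rationals $p_{jk}$ with
$$1-e^{-\lambda y_{jk}}\le p_{jk}\le1-e^{-(\lambda+1)y_{jk}}.$$
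For $y_{jk}=0$ take $p_{jk}=0$. Otherwise the interval has length at least $e^{-\lambda}y_{jk}/2$, so polynomially many bits suffice. By Jensen's inequality,
$$\sum_kp_{jk}\le d\bigl(1-e^{-(\lambda+1)/d}\bigr)\le t\le d.$$
Raise entries within $[0,1]$ until every row sums to $t$. Then
$$\Phi_A(p):=\prod_{(j,k)\in A}(1-p_{jk})\le e^{-\lambda y(A)}.$$

A row with a fractional entry has at least two. Consider the maximal segment in the unit cube along which two such entries vary with their sum fixed. At either end, one more entry is integral. Along the segment, each $\Phi_A$ is affine or is a quadratic with negative leading coefficient. Hence it is concave.

For (a), move to a random end, with probabilities that preserve the mean, and treat the rows independently. No $\mathbb E\Phi_A$ increases. For (b), move to the end with the smaller $\sum_A\omega_A\Phi_A$. This sum does not increase.

After at most $md$ moves, $p$ is the indicator of $t$-lists, and $\Phi_A(p)$ is the indicator that they miss $A$. ◀

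**Proof of Lemma 4.** Note that $\lambda\ge14$ and $e^\lambda\ge32M\Delta$.

*A large system.* For $y_{jk}>0$, the vector $(\hat x_{ijk}/y_{jk})_i$ lies in the integral polytope $\{u\in[0,1]^n:\sum_iu_i\le\Delta\}$. Write it, in polynomial time, as a convex combination of at most $n+1$ vertices, and multiply the coefficients by $y_{jk}$.

This gives each bucket a probability distribution $\theta$ on at most $d(n+1)$ tokens. The tokens containing $i$ have total weight $1-2\varepsilon$. By (1), $\sum_ir_i-\sum_a\theta(a)\sigma(a)\le\mathrm{LP}$.

Let $N_0$ be the least number of the form $2^hM$, with $h\ge0$, that is at least $2\lambda md(n+1)$. Take each token $\lfloor N_0\theta(a)\rfloor$ or $\lceil N_0\theta(a)\rceil$ times, so that each bucket has $N_0$ tokens. Among the nonintegral multiplicities of a bucket, round up those with the largest savings. The total saving does not fall, so $\Psi\le\mathrm{LP}$. Each mass is within $md(n+1)/N_0\le\varepsilon/2$ of $1-2\varepsilon$.

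*Halving.* Suppose we have a $2N$-system with $N=2^hM$ in which all masses are at most $1$. Pair up the tokens within each bucket, and keep one token from each pair by an independent fair coin. Put $\delta_h=\sqrt{(\lambda+h)/N}$.

The change in the mass of $i$ is a sum of at most $2N$ independent symmetric terms $\pm1/(2N)$. By Hoeffding's inequality, it exceeds $\delta_h$ in absolute value with probability at most
$$2e^{-N\delta_h^2}=2e^{-\lambda-h}\le\frac1{16N\Delta}.$$
This event depends on at most $2N$ coins, and each coin affects at most $2\Delta$ vectors. So Fact A applies with $D=4N\Delta$. It finds a selection that changes every mass by at most $\delta_h$.

The complementary selection changes each mass by the opposite amount. The values of the two selections average to the old value. Keep the one with the smaller value.

*Total change.* Repeat until $M$ tokens per bucket remain. We have
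$$\sum_{h\ge0}\delta_h=\frac1{10\lambda}\sum_{h\ge0}\sqrt{\frac{1+h/\lambda}{2^h}}\le\frac1{10\lambda}\sum_{h\ge0}\Bigl(1+\frac h{10}\Bigr)2^{-h/2}<\frac\varepsilon2.$$
By induction, every mass stays within $\varepsilon$ of $1-2\varepsilon$. In particular it stays below $1$, as each halving step requires. The value never increases. ◀

**Proof of Theorem 5.** *Copies.* The integer $\lambda'=\lceil\ln\Delta+6\ln\ln\Delta+37\rceil$ is at most $45\ln\Delta$, and $e^{37}>10^6\cdot45^6$. Hence $e^{\lambda'}\ge10^6\lambda'^6\Delta$, and so $\lambda\le\lambda'$. The lists have size $\lceil g_d(\lambda+1)\rceil$, which is within the stated bound.

*Resampling.* Consider the tokens $(j,k,S)$ of the $M$-system with $i\in S$ and $c_{ijk}\le r$. Let $A'_i(r)$ be the set of their windows, and let $z'_i(r)$ be their number divided by $M$. Then $y'(A'_i(r))\ge z'_i(r)$, and $z'_i(r_i)$ is the mass of $i$. Also
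$$\Psi=\sum_i\int_0^{r_i}\bigl(1-z'_i(r)\bigr)\,dr.\tag{2}$$

The bad event for $i$ in step 4 is that $A'_i(r_i)$ is missed. By Lemmas 3 and 4, its probability is at most $e^{-\lambda(1-3\varepsilon)}=e^{3-\lambda}$.

Put $D=M^2\Delta=10^4\lambda^6\Delta$. Whether $A'_i(r)$ is missed depends on at most $z'_i(r)M$ lists, and each list affects at most $M\Delta$ bad events. So this event shares variables with at most $z'_i(r)D\le D$ bad events.

The choice of $\lambda$ gives $e^{4-\lambda}(D+1)\le1$. By Fact A, step 4 ends in expected polynomial time. Writing $z=z'_i(r)$, its output satisfies
$$\Pr[A'_i(r)\text{ is missed}]\le e^{-\lambda z}(1+1/D)^{zD}\le e^{-(\lambda-1)z}.$$

*Cost.* The inequality $e^{-(\lambda-2)z}\le1-z$ holds at $z=0$. It holds at $z=1-\varepsilon$ because $e^{3-\lambda}\le1/\lambda$. By convexity it holds in between. Every positive $z'_i(r)$ lies in $[1/M,\,1-\varepsilon]$, so
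$$\Pr[A'_i(r)\text{ is missed}]\le e^{-1/M}\bigl(1-z'_i(r)\bigr)\qquad\text{whenever }z'_i(r)>0.\tag{3}$$

After step 4, no $A'_i(r_i)$ is missed. Therefore
$$\sum_ic_i(L)\le\sum_i\int_0^{r_i}\mathbf 1[A'_i(r)\text{ is missed}]\,dr.$$
Split (2) as $\Psi_0+\Psi_1$, according to whether $z'_i(r)$ is zero or positive. The same split turns the right side above into $\Psi_0+X$, where $X\ge0$. By (3), $\mathbb EX\le e^{-1/M}\Psi_1$.

If $\Psi_1=0$, then $X=0$. Otherwise Markov's inequality gives $\Pr[X\le\Psi_1]\ge1-e^{-1/M}\ge1/(2M)$. When $X\le\Psi_1$, the lists cost at most $\Psi\le\mathrm{LP}$. So step 5 succeeds after at most $2M$ trials in expectation. Lemmas 1 and 2 finish the proof. ◀

**Proof of Lemma 6.** We have $\lambda\ge3\ln\ln n$, and $\lambda e^{-\lambda/2}$ decreases for $\lambda\ge2$. Let $H_n$ be the $n$th harmonic number. For a suitable $n_0$ and all $n\ge n_0$, we thus have $2\lambda H_ne^{-\lambda/2}\le1/2$. Since $y(A_i(r))\ge z_i(r)$, the weight missed in step 1 is at most
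$$\frac ns\,e^{1-\lambda}+2\lambda H_ne^{-\lambda/2}\le\frac1e+\frac12<1.$$
Hence $|U|<s$.

Let $W\supseteq U$ be the set of $i$ for which $A_i(\mu_i)$ is missed in step 1. Then $\sum_{i\in W}1/i\le1/(2\lambda)$, so $|W\cap[h]|\le h/(2\lambda)$ for every $h$. With $b_{n+1}=0$,
$$\sum_{i\in W}b_i=\sum_{h=1}^n(b_h-b_{h+1})\,|W\cap[h]|\le\frac1{2\lambda}\sum_ib_i.$$
In particular, the vectors outside $U$ carry at least half of $\sum_ib_i$. It follows that
$$\sum_{i\in W}b_i\le\frac1\lambda\sum_{i\notin U}b_i.\tag{4}$$

Put $\ell_i=\int_0^{\mu_i}(1-z_i(r))\,dr$. We have $\bar c_i=\int_0^\infty(1-z_i(r))\,dr$, and $1-z_i(r)>1/\lambda$ for $r<r_i$. So
$$\bar c_i\ge\ell_i+b_i/\lambda.\tag{5}$$

Let $L$ be the union of the lists. Then $c_i(L)=\int_0^\infty\mathbf 1[L\text{ misses }A_i(r)]\,dr$. Sum this over $i\notin U$, and split the range of $r$ into three parts.

- The range $r<\mu_i$ contributes at most $\sum_{i\notin U}\ell_i$ by step 2, since $e^{-2z}\le1-z$ on $[0,1/2]$.
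- The range $\mu_i\le r<r_i$ contributes at most $\sum_{i\in W}b_i$.
- The range $r\ge r_i$ contributes nothing.

By (4) and (5), the total is at most $\sum_{i\notin U}\bar c_i$.

Step 4 is a dynamic program. For each $j$ and each $S\subseteq U$, compute the cheapest placement of $S$ in the first $j$ buckets, by trying every admissible subset of $S$ for bucket $j$. This takes $3^{|U|}$ times a polynomial and yields cost $\mathrm{OPT}(U)$. ◀

**Proof of Theorem 7.** For $n<n_0$, the dynamic program solves the whole instance exactly. Assume $n\ge n_0$. Algorithm 2 uses at most
$$\lceil g_d(\lambda+1)\rceil+3+1\le g_d(\ln(n/s))+9$$
copies, which is the stated bound.

Scale the weights so that all $c_{ijk}$ are integers. For an integer $Z$, let $P_Z$ be the polytope defined by the constraints of min-LP$(n)$, the constraint $\sum_i\bar c_i\le Z$, and
$$\sum_{i\in U}\bar c_i\ge\mathrm{OPT}(U)\qquad\text{for all }U\text{ with }|U|<s.\tag{6}$$
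Consider the point that encodes an optimal assignment, as in Lemma 2. It satisfies (6), because restricting that assignment to $U$ costs at most $\sum_{i\in U}\bar c_i$. So $P_Z\ne\emptyset$ whenever $Z\ge\mathrm{OPT}$.

All constraints have polynomial bit length. Given a separation oracle, the ellipsoid method [24] therefore finds a point of $P_Z$, or declares it empty, with polynomially many queries.

Answer each query as follows. If a constraint other than (6) is violated, return it. Otherwise run Algorithm 2. If its set $U$ violates (6), return that inequality. If not, stop with success, since by Lemma 6 the assignment found costs at most $\sum_i\bar c_i\le Z$.

Until we stop, all answers are valid separations. At any point of $P_Z$ we do stop. So the run succeeds whenever $Z\ge\mathrm{OPT}$. It fails for $Z=-1$. Binary search between $-1$ and $n\max c_{ijk}$ finds a $Z$ for which the run succeeds while the run for $Z-1$ fails. Since $\mathrm{OPT}$ is an integer, this $Z$ is at most $\mathrm{OPT}$. ◀

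**Proof of Corollary 8.** Take $s=\lceil\ln n\rceil$. For the finitely many $n$ where this exceeds $n/\ln^3n$, use the exact dynamic program. ◀

**Proof of Lemma 9.** *The column distribution.* For $k\in[d]$, sample a point of $[d]^q$ as follows. With probability $1/d^2$, all coordinates equal $k$. Otherwise one uniformly chosen coordinate equals $k$, and the others are independent and uniform in $[d]\setminus\{k\}$.

A given coordinate equals $k$ with probability
$$\frac1{d^2}+\frac{1-1/d^2}{d+1}=\frac1d,$$
and two given coordinates both equal $k$ with probability $1/d^2$. Given the positions of $k$, the other values are independent and uniform. So the coordinates are uniform and pairwise independent.

Let $\nu_k$ be the mixture of this distribution, with weight $1-\gamma/2$, and the uniform distribution, with weight $\gamma/2$. It satisfies the hypotheses of Fact B, and a sample contains $k$ with probability at least $1-\gamma/2$.

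Take $\tau,\kappa$ from Fact B for $\xi=\rho/4$. By symmetry they serve for every $k$. Choose
$$0<\delta<\min\Bigl\{\frac\gamma{2q},\ \frac{\rho\tau^2}{16\kappa}\Bigr\}.$$

*The requests.* The buckets are the triples $(v,h,x)$, where $v$ is a right vertex of the game, $h\in[\deg v]$ and $x\in[d]^R$. Write $(z\circ\pi)_b=z_{\pi(b)}$. Sample a request as follows.

1. Choose $k$ uniformly, and a left vertex $u$ with probability proportional to its degree.
2. Independently for $\ell=1,\dots,q$, choose a uniform edge $e_\ell=(u,v_\ell)$ at $u$ and a uniform $h_\ell\in[\deg v_\ell]$.
3. Independently for $b\in[R]$, draw $(z^1_b,\dots,z^q_b)$ from $\nu_k$.
4. Put $j_\ell=(v_\ell,\,h_\ell,\,z^\ell\circ\pi_{e_\ell})$.

Each $e_\ell$ is a uniform edge of the game, and $z^\ell$ is uniform and independent of it. This proves part 1.

*Part 2.* Let $a$ be a labeling of value at least $1-\delta$. Give bucket $(v,h,x)$ the list $\{x_{a(v)}\}$. If $e_\ell$ is satisfied, the list of $j_\ell$ is $\{z^\ell_{a(u)}\}$. So a request is missed only if some $e_\ell$ is unsatisfied or column $a(u)$ does not contain $k$. This has probability at most $q\delta+\gamma/2\le\gamma$.

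*Part 3.* Fix $t$-lists and a dimension $k$. Let $\alpha_k$ be the fraction of buckets whose list omits $k$. Let $f_v(x)$ be the fraction of $h$ for which the list of $(v,h,x)$ omits $k$. Averaging over the edges at $u$, put
$$F_u(z)=\mathbb E_{e=(u,v)}\,f_v(z\circ\pi_e).$$
Given $k$ and $u$, the request is missed with probability $\mathbb E\prod_\ell F_u(z^\ell)$. Also $\mathbb E_u\mathbb EF_u=\alpha_k$.

Call $u$ *influential* if $\mathrm{Inf}_b^{\le\kappa}(F_u)\ge\tau$ for some $b$, and label it with such a $b$. Label each $v$ with a uniformly random coordinate $b'$ satisfying $\mathrm{Inf}_{b'}^{\le\kappa}(f_v)\ge\tau/2$. There are at most $2\kappa/\tau$ of these. Label all remaining vertices arbitrarily.

If $u$ is influential with label $b$, convexity gives
$$\mathbb E_{e=(u,v)}\,\mathrm{Inf}^{\le\kappa}_{\pi_e^{-1}(b)}(f_v)\ge\tau.$$
So this influence is at least $\tau/2$ on at least a $\tau/2$ fraction of the edges at $u$. Each such edge is satisfied with probability at least $\tau/(2\kappa)$. Since the value of the game is at most $\delta$,
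$$\Pr[u\text{ is influential}]\le4\kappa\delta/\tau^2\le\rho/4.$$

Apply Fact B to every other $u$, and then Jensen's inequality. Given $k$, the request is missed with probability at least
$$\mathbb E_u(\mathbb EF_u)^q-\frac\rho4-\frac\rho4\ \ge\ \alpha_k^q-\frac\rho2.$$
Every list omits at least $d-t$ dimensions, so $\mathbb E_k\alpha_k\ge1-t/d$. Jensen's inequality gives $\mathbb E_k\alpha_k^q\ge\rho$, which proves part 3. ◀

**Proof of Lemma 10.** We may take $K$ to be an integer. Apply Lemma 9 with $\gamma=\rho/(100K)$ to a game supplied by (UG). Let $m$ be the number of buckets, and draw $N=m\lceil64d/\rho\rceil$ independent requests. Put $\bar D=Nq/m$.

Delete every request that involves a bucket occurring in more than $2\bar D+1$ requests. The remaining requests form our instance. Its degrees are at most $2\bar D+1\le200d^2/\rho$.

A given bucket occurs in a random request with probability at most $q/m$. By the Chernoff bound applied to the other $N-1$ requests, a given request is deleted with probability at most
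$$qe^{-\bar D/3}\le\frac{3q}{e\bar D}\le\frac\rho{80}.$$
So with probability at least $0.9$, at most $\rho N/8$ requests are deleted.

Suppose the game has value at least $1-\delta$. By Markov's inequality and Lemma 1, with probability at least $0.9$ we have $\mathrm{OPT}\le10\gamma N$. In that case $K\cdot\mathrm{OPT}\le\rho N/10$.

Suppose the game has value at most $\delta$. By the Chernoff bound, fixed $t$-lists miss fewer than $\rho N/4$ of the drawn requests with probability at most $e^{-\rho N/16}\le e^{-4md}$. There are at most $2^{md}$ families of lists. So with probability at least $0.8$, all $t$-lists miss at least $\rho N/8$ of the remaining requests. By Lemma 1, every $t$-copy assignment then costs at least $\rho N/8$.

Now run a supposed algorithm a constant number of times, and accept if it ever returns a $t$-copy assignment of cost below $\rho N/8$. This distinguishes the two cases with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ◀

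**Proof of Theorem 11.** Since $g_d<d$, we have $t<d$. Put $\lambda=d\ln\frac d{d-t}$, so that $g_d(\lambda)=t$. The hypothesis gives
$$t\le\lambda\le\ln\Delta-4\ln\ln\Delta-9.$$

Let $d'=\min\{d,2t^2\}$, which exceeds $t$, and let $\lambda'=d'\ln\frac{d'}{d'-t}$. If $d'=d$, then $\lambda'=\lambda$. Otherwise $\lambda'\le t/(1-\frac1{2t})\le t+1$. In both cases $\lambda'\le\lambda+1$.

Next, $d'^2/(1-t/d')\le8t^4$. Indeed, the left side is at most $2d'^2$ when $d'\ge2t$, and at most $d'^3\le8t^3$ otherwise.

So the instances of Lemma 10 in dimension $d'$ have degrees at most
$$\frac{200\,d'^2e^{\lambda'}}{1-t/d'}\le1600\,t^4e^{\lambda+1}\le1600\,e^{-8}\Delta\le\Delta.$$
Append $d-d'$ coordinates equal to $1$ to every vector. In any bucket, an appended coordinate has total at least that of every original coordinate. So no cost changes. ◀

**Proof of Corollary 12.** Put $\lambda_-=\ln\Delta-4\ln\ln\Delta-9$ and $\lambda_+=\ln\Delta+6\ln\ln\Delta+40$. For large $\Delta$, Theorems 5 and 11 give
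$$g_d(\lambda_-)<T(d,\Delta)\le\lceil g_d(\lambda_+)\rceil\le d.$$
The additive estimate follows because $g_d$ is 1-Lipschitz.

By concavity and $g_d(0)=0$, we have $g_d(\lambda_+)/g_d(\lambda_-)\le\lambda_+/\lambda_-\to1$. It remains to account for the ceiling. If $d\le\sqrt{\ln\Delta}$, then $g_d(\lambda_-)=(1-o(1))d$, and the ceiling is at most $d$. Otherwise $g_d(\lambda_-)\ge(1-1/e)\min\{d,\lambda_-\}\to\infty$. In both cases the ceiling costs a factor $1+o(1)$. This estimate of $\lceil g_d(\lambda_+)\rceil$ uses no complexity assumption.

Finally, if $d\le\ln\Delta/(2\ln\ln\ln\Delta)$, then
$$g_d(\lambda_+)-g_d(\lambda_-)\le(\lambda_+-\lambda_-)\,e^{-\lambda_-/d}\le(\ln\ln\Delta)^{-1+o(1)}<1.$$
Hence $\lceil g_d(\lambda_+)\rceil\le T(d,\Delta)+1$. ◀
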